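# Incompressible Goods and Nogoods: A Time–Space Trade-off for QBF Calculi Based on Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Search procedures for Quantified Boolean Formulas (QBFs) learn clauses ("nogoods") and terms ("goods"), and delete most of them to save memory. We ask whether they could compress them instead, using decision diagrams, circuits or some other data structure.

In this paper we show that, in the worst case, they cannot. We allow arbitrary propositional inferences and any representation of derived knowledge that is fixed independently of the matrix. The only quantifier rule is universal reduction, or its dual for true formulas. For all constants $c$ and $\varepsilon>0$, we give a randomized construction of true and false QBFs, with $v$ variables and polynomial size, on which unrestricted learning has polynomial-time runs, while every deduction using $v^c$ bits of memory has length at least $2^{(1-\varepsilon)v}$. In terms of the formula size $N$, the length remains exponential in $v$ up to memory $N^{1-\varepsilon}$ for the true formulas and $N^{1/2-\varepsilon}$ for the false ones. The bounds are unconditional, and they apply to Frege and Circuit Frege with universal reduction. Finally, plain lists of goods and nogoods nearly attain the whole trade-off curve.

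## 1. Introduction

Giunchiglia, Narizzano and Tacchella (2006) showed that backtracking search on a QBF builds deductions by clause and term resolution, and that learning amounts to keeping the resolvents. They also observed that keeping all of them may take exponential memory. Their solver therefore deletes constraints, and a deleted constraint may have to be derived again many times.

A list of clauses or terms is a very simple way to store a Boolean function. A long list may have a small decision diagram or circuit, and a stronger calculus may work on the compact form directly. It is thus natural to ask whether the cost of bounded memory comes from the lists or from the problem. *Can a better representation give the benefits of learning without its memory?*

In this paper we give a negative answer for calculi whose only quantifier rule is reduction. We define a false and a true QBF from a random table with $d$ layers of $2^w$ entries. With $n=(w+1)d$, we prove the following.

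1. With suitable branching and no deletions, the procedure of Giunchiglia et al. evaluates both formulas in $O(nd4^w)$ recursive calls.
2. With lists of $O(mn)$ goods or nogoods, $O(d4^w\lceil 2^w/m\rceil^{d-1})$ inferences suffice.
3. For any representation fixed before the table is drawn, with high probability every deduction using $S$ bits has length at least
$$\left\lfloor \frac{2^w}{72(S+n)}\right\rfloor^{d-1}.$$

Thus, on these formulas, lists are essentially as good as any other representation. In the third statement the input is available at no cost, and one step may perform any amount of propositional reasoning. An unsatisfiable propositional formula is refuted in one such step, so the trade-off is caused entirely by the quantifiers. To our knowledge it is the first exponential time–space trade-off for Frege and Circuit Frege with universal reduction.

The paper is organized as follows. Section 2 defines deductions and their memory, and Section 3 defines the formulas. The upper bounds are in Section 4. The lower bound and its consequences are in Section 5. We close with the limits of the result and related work.

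## 2. Deductions and Their Memory

### 2.1 Clause/Term Resolution and Learning

A QBF consists of a quantifier prefix and a matrix $\Phi$, which is a set of clauses. "Left" and "right" refer to the prefix. The *minimal form* $min(C)$ of a clause is obtained by deleting each universal literal that has no existential literal of $C$ to its right. For terms the quantifiers exchange roles. There are three rules.

- *Clause resolution* takes two clauses that clash on exactly one variable, which is existential, and returns the minimal form of their resolvent (Kleine Büning, Karpinski, & Flögel, 1995).
- *Term resolution* does the same for two terms and a universal variable.
- *Model generation* returns the minimal form of a non-contradictory term that shares a literal with every clause of $\Phi$.

A QBF is false iff the empty clause is derivable, and true iff the empty term is derivable.

We recall the procedure *Q-DLL-LN* (Giunchiglia et al., 2006, Figure 10). A call with assignment $\mu$ takes the first applicable action below.

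1. Return an input or stored clause that has no true literal and whose existential literals are all false. Dually, return a stored term that is *$\mu$-satisfied*: it has no false literal and its universal literals are all true.
2. If $\mu$ satisfies $\Phi$, apply model generation to a $\mu$-satisfied term and return the result.
3. Assign a *unit* literal. An existential literal $l$ is unit if, in some input or stored clause without true literals, all the other unassigned literals are universal and to the right of $l$. Stored terms make universal literals unit in the dual way.
4. Assign a *monotone* literal. A variable occurring with both signs in the unsatisfied input clauses is never monotone.
5. Split on an unassigned variable of the outermost block that has one.

After a split on an existential (resp. universal) variable, the second branch is explored only if the first returns a clause (resp. term) containing that variable. If both do, the two constraints are resolved. Otherwise the last result is passed upwards. A unit literal is treated in the same way, with its reason in place of the second branch. A *learning policy* decides which resolvents are stored. The procedure can also repair resolutions blocked by a second clash, but none occur in the runs we construct.

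### 2.2 General Deductions

A *general refutation* of a QBF with matrix $\Phi$ is a sequence of Boolean functions $F_0=\text{True},F_1,\dots,F_T=\text{False}$. For each $t\ge1$, either $F_{t-1}\wedge\Phi\models F_t$, or there are a universal variable $y$ and a function $L$ such that

- $F_{t-1}\wedge\Phi\models L$;
- $L$ does not depend on the existential variables to the right of $y$; and
- $F_{t-1}\wedge\Phi\wedge\forall Y L\models F_t$, where $Y$ consists of $y$ and the universal variables to its right.

The function $F_t$ is what is remembered after step $t$. The steps are sound, because Skolem functions satisfying $L$ also satisfy $\forall YL$.

Dually, a *general proof* is a sequence $G_0=\text{False},\dots,G_T=\text{True}$. For each $t\ge1$, either $G_t\models G_{t-1}\vee\Phi$, or there are an existential variable $y$ and a function $L$ such that

- $L\models G_{t-1}\vee\Phi$;
- $L$ does not depend on the universal variables to the right of $y$; and
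- $G_t\models G_{t-1}\vee\Phi\vee\exists YL$, where $Y$ consists of $y$ and the existential variables to its right.

Both kinds of sequence are *general deductions* of *length* $T$.

A *representation* is any map from bit strings to Boolean functions of the variables. It need not be computable. It may depend on the prefix, but not on the matrix. A general deduction *uses $S$ bits* if each of its functions $F_t$ or $G_t$ is the image of a string of length at most $S$. Neither $\Phi$ nor the intermediate functions $L$ are counted.

For example, consider a run of *Q-DLL-LN* on a false QBF with $v$ variables, storing at most $M$ constraints at a time. Let $F_t$ be the conjunction of the derived clauses held in the store or on the recursion stack after the $t$-th clause resolution. This is a general refutation using $O((M+v)v)$ bits. Terms give a general proof in the same way. Restarts and the branching heuristic make no difference.

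More generally, take any calculus with sound propositional rules and the rule that infers $L[y/B]$ from a line $L$, where $y$ is universal, no existential variable of $L$ is to its right, and $B$ is a constant or a function of variables to its left. The conjunctions of the lines in memory form a general refutation, and $S$ is the number of bits needed to write those lines. This covers

- Frege and Circuit Frege with universal reduction, the latter being the circuit form of Extended Frege (Beyersdorff, Bonacina, Chew, & Pich, 2020);
- cutting planes and polynomial calculus with universal reduction (see Beyersdorff, Blinkhorn, & Hinde, 2019); and
- refutations with decision diagrams (Mengel & Slivovsky, 2021).

## 3. The Formulas

Fix $w,d\ge2$ and let $n=(w+1)d$. The $n$ *core variables* are, in order,
$$X_1,\ u_1,\ \dots,\ X_d,\ u_d,$$
where each $X_i$ is a block of $w$ variables and each $u_i$ is a single variable. A *label* is a string in $\{0,1\}^w$.

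A *table* $\chi$ consists of maps $\chi_1,\dots,\chi_d$ from labels to $\{0,1,*\}$, with $\chi_i(0^w)=\chi_i(1^w)=*$. In a *random table*, all the other entries are independent and uniform. A label $a$ is *free* in layer $i$ if $\chi_i(a)=*$.

Under an assignment, round $i$ is *free* if $\chi_i(X_i)=*$, and *caught* if $u_i=\chi_i(X_i)$. No round is both. By convention, round $0$ is caught and round $d+1$ is free. The player who chooses the blocks $X_i$ loses exactly when a caught round is followed by a free one. The opponent wins by answering $u_i=\chi_i(X_i)$ whenever possible, since the first free round then follows a caught one.

For a string $q$ of length at most $w$, let $[X_i\ne q]$ be the clause that is false exactly when $X_i$ begins with $q$. Define $[u_i\ne b]$ similarly. Let $\Gamma$ consist of the clauses
$$
\begin{array}{ll}
[X_1\ne c] & \chi_1(c)=*,\\[2pt]
[X_i\ne a]\vee[u_i\ne\chi_i(a)]\vee[X_{i+1}\ne c]\qquad & i<d,\ \chi_i(a)\ne *,\ \chi_{i+1}(c)=*,\\[2pt]
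[X_d\ne a]\vee[u_d\ne\chi_d(a)] & \chi_d(a)\ne *.
\end{array}
$$
Thus $\Gamma$ says that no caught round is followed by a free one.

With new variables $s=s_0,\dots,s_d$, let $\Delta$ consist of $s_0\vee\dots\vee s_d$ and, for $1\le i\le d$, the clauses
$$
\begin{array}{ll}
\overline s_i\vee[X_i\ne a]\vee[u_i\ne b]\qquad & b\in\{0,1\},\ \chi_i(a)\ne b,\\[2pt]
\overline s_{i-1}\vee[X_i\ne c] & \chi_i(c)\ne *.
\end{array}
$$
Here $s_i$ asserts that round $i$ is caught and round $i+1$ is free. Hence $\exists s\,\Delta\equiv\neg\Gamma$.

To keep the unit and monotone rules under control, we use two more variables $z,z'$. For a set $\Sigma$ of clauses, $guard(\Sigma)$ contains

- $C\vee z'$ and $C\vee\overline{z'}$, for each $C\in\Sigma$; and
- $l\vee z\vee z'$ and $l\vee\overline z\vee\overline{z'}$, for both literals $l$ of each core variable and of each other variable of $\Sigma$.

It is equivalent to $\Sigma\wedge(z\ne z')$. Our formulas are
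$$
\begin{aligned}
\varphi_\chi&=\exists X_1\forall u_1\dots\exists X_d\forall u_d\,\exists z\,\exists z'\ guard(\Gamma),\\
\psi_\chi&=\forall X_1\exists u_1\dots\forall X_d\exists u_d\,\forall z\,\exists z'\,\exists s\ guard(\Delta).
\end{aligned}
$$
The formula $\varphi_\chi$ is false and has size $O(n4^w)$. The formula $\psi_\chi$ is true and has size $O(n2^w)$. Their clauses are minimal, and their prefixes do not depend on $\chi$.

**Lemma 1** *Let $C\in\Gamma$. In $\varphi_\chi$, the clause $min(C)$ is the resolvent of two input clauses. In $\psi_\chi$, the negation of that clause is the resolvent of two terms obtained by model generation.*

**Proof.** For $\varphi_\chi$, resolve $C\vee z'$ with $C\vee\overline{z'}$. For $\psi_\chi$, the negation of $C$ is a term that makes some round $i$ caught and round $i+1$ free. Add $s_i$ and all $\overline s_j$ with $j\ne i$. Then add either $z,\overline{z'}$ or $\overline z,z'$. Both resulting terms meet every clause of $guard(\Delta)$. Resolve their minimal forms on $z$. □

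## 4. Evaluation with Lists of Goods and Nogoods

The two prefixes are dual on the core variables. Thus, by Lemma 1, a clause deduction from the clauses $min(C)$, $C\in\Gamma$, becomes a term deduction for $\psi_\chi$ when each line is negated.

We need only a small family of clauses. A *segment* is a clause of one of the following forms:

- (A) $[X_i\ne q]$, where $i=1$ or no label beginning with $q$ is free in layer $i$;
- (B) $[X_{i-1}\ne a]\vee[u_{i-1}\ne\chi_{i-1}(a)]\vee[X_i\ne q]$, where $i\ge2$, $\chi_{i-1}(a)\ne *$, and $q$ is nonempty.

There are $O(d4^w)$ segments. They include the empty clause and $min(C)$ for each $C\in\Gamma$.

**Lemma 2**

1. *The variables of a nonempty segment are consecutive, and the last one belongs to a block $X_i$. If there is only one, it is the first core variable.*
2. *If two segments have the same last variable and clash only on it, their resolvent is a segment.*

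**Proof.** The first statement holds because $0^w$ and $1^w$ are free, so that $|q|\ge2$ in form (A) with $i>1$.

For the second, the two segments end with $[X_i\ne q0]$ and $[X_i\ne q1]$. If both have form (A), so does the resolvent. Otherwise the resolvent has form (B), unless $q$ is empty. In that case it is $[X_{i-1}\ne a]$, which has form (A). □

### 4.1 Learning without Deletions

**Theorem 1** *For every table, Q-DLL-LN with the policy of storing every resolvent has runs on $\varphi_\chi$ and $\psi_\chi$ with $O(nd4^w)$ calls, each performing at most one resolution.*

**Proof.** Split in prefix order. Give $u_i$ first the value $\chi_i(X_i)$, or $0$ if round $i$ is free. A call is *outer* if its assignment $\mu$ covers exactly an initial part of the core variables.

Consider $\varphi_\chi$. We show by induction along the run that only segments are stored, and that each outer call returns a segment which is falsified by $\mu$ and is in the store when the call ends.

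At an outer call, the guard clauses exclude monotone literals. Since $z'$ is unassigned, no input clause is returned at once, and no input clause makes a core literal unit. A stored segment that is returned at once is falsified by $\mu$, because its last variable is existential.

If no stored segment is returned and $\mu$ falsifies some $C\in\Gamma$, we say that the call is *terminal*. We assign $z'$ as a unit, obtain a conflict, and store and return $min(C)$. By our choice of the $u_i$, every complete core assignment that is reached falsifies a clause of $\Gamma$.

In the remaining case the next core variable is assigned, either by a split or as a unit. Indeed, by Lemma 2(1), a stored segment cannot make any later variable unit. If this variable is some $u_i$, the segment returned by the child does not contain it and is passed upwards. If it belongs to some $X_i$, the call either passes up a segment not containing it, or resolves two segments that end with it. All their other literals are false under $\mu$, so Lemma 2(2) applies. This completes the induction.

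The argument for $\psi_\chi$ is dual, except that terminal calls occur only after all the core variables are assigned. Until $z$ is assigned, no input clause is unit: it contains $z'$ together with either $z$ or some $s_i$. A terminal call splits on $z$. In each branch, $z'$ is assigned as a unit, and then so is $\overline s_i$ for each $i$ whose assertion fails. At least one assertion holds, and we set the corresponding $s_i$ to true, using the same $i$ in both branches. The matrix is now satisfied, and the two terms of Lemma 1 can be generated and resolved. This takes $O(d)$ calls.

It remains to count. An outer call that does not return at once returns a constraint which is absent from the store at its start and present at its end. Two such calls returning the same constraint must therefore be nested. Hence each segment accounts for at most $n+1$ such calls, of which at most one is terminal. Each call has at most two children, and the bound follows. □

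### 4.2 Deductions with Short Lists

**Theorem 2** *For every table and every $1\le m\le2^w$, there are a clause deduction for $\varphi_\chi$ and a term deduction for $\psi_\chi$ that keep $O(mn)$ constraints at a time, and thus $O(mn^2)$ bits, and have length*
$$O\big(d\,4^w\lceil 2^w/m\rceil^{d-1}\big).$$

**Proof.** We define a procedure $Derive(i,B)$. Given a set $B$ of at most $m$ labels that are not free in layer $i$, it derives $[X_i\ne a]$ for each $a\in B$. For $i=0$, the set $B$ has one dummy element and the goal is the empty clause.

For $i=d$, use Lemma 1. For $i<d$, keep one stack for each $a\in B$, and divide the labels into $r=\lceil2^w/m\rceil$ lexicographic intervals of size at most $m$. Process the intervals in order, as follows.

1. Call $Derive(i+1,B')$, where $B'$ consists of the labels of the interval that are not free in layer $i+1$.
2. For each $c$ in the interval, in order, and each $a\in B$, push a clause on the stack of $a$. If $c\in B'$, it is $[X_{i+1}\ne c]$. Otherwise it is the clause of $\Gamma$ for $a$ and $c$, obtained by Lemma 1. While the top two entries end with $[X_{i+1}\ne q0]$ and $[X_{i+1}\ne q1]$ for some $q$, replace them by their resolvent.
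3. Discard the list returned in step 1.

Each stack has height at most $w+1$. Since layer $i+1$ has a free label, each stack ends with the required clause. There are at most $d+1$ active calls, so $O(mn)$ clauses are kept.

There are at most $r^i$ calls at level $i$. Each makes $O(m2^w)$ inferences if $i<d$, and $O(m)$ if $i=d$. Since $mr\le2^{w+1}$, the length bound follows. Negating the lines gives the term deduction. □

## 5. Evaluation with an Arbitrary Representation

Fix a representation for each of the two prefixes. We first reduce both formulas to their common core. We then show that a small memory cannot record progress on many labels without recording that one of them has been fully dealt with. This forces the work on each layer to be repeated many times.

### 5.1 Removing the Auxiliary Variables

A *core refutation* is a general refutation of $\exists X_1\forall u_1\dots\exists X_d\forall u_d\,\Gamma$.

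**Lemma 3** *For each $S$ there is a family $\mathcal F_S$ of at most $2^{S+2}$ functions, independent of $\chi$, with the following property. Every general deduction for $\varphi_\chi$ or $\psi_\chi$ using $S$ bits yields a core refutation of the same length whose functions $F_t$ belong to $\mathcal F_S$.*

**Proof.** For $\varphi_\chi$, set $z=0$ and $z'=1$ in every function. The matrix becomes $\Gamma$, and the conditions on the steps are preserved.

For $\psi_\chi$, write $H^\circ=\neg\exists z\exists z'\exists s\,H$ and let $F_t=G_t^\circ$. This operation reverses entailments, turns disjunctions into conjunctions, and maps the matrix to $\Gamma$. In a step with $y=u_j$, the function $L^\circ$ is independent of $X_{j+1},\dots,X_d$, and $(\exists YL)^\circ=\forall u_j\dots\forall u_d\,L^\circ$. So we obtain a step of a core refutation. If $y$ is $z'$ or some $s_i$, then $(\exists YL)^\circ=L^\circ$, and we obtain $F_{t-1}\wedge\Gamma\models F_t$. The same entailment results from a step without $L$.

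Each of the two translations is independent of $\chi$, and there are fewer than $2^{S+1}$ strings of length at most $S$. □

### 5.2 Random Tables

A *position* of *depth* $i$, for $0\le i\le d$, is an assignment $p$ to $X_1,u_1,\dots,X_i,u_i$. We write $p;(a,b)$ for its extension by $X_{i+1}=a$ and $u_{i+1}=b$.

- A *free extension* of $p$ is a complete core assignment extending $p$ in which rounds $i+1,\dots,d$ are free. Such extensions exist for all values of $u_{i+1},\dots,u_d$.
- A function $F$ *touches* $p$ if it is false on some free extension of $p$.
- For $i<d$, $Marks(F,p)$ is the set of labels $a$ such that $F$ touches $p;(a,0)$ or $p;(a,1)$.

The important point is that whether $F$ touches $p;(a,b)$ depends on the table only through $\chi_{i+2},\dots,\chi_d$. In particular, $Marks(F,p)$ is independent of $\chi_{i+1}$.

Write $K=9(S+n)$.

**Lemma 4** *Assume $2^w\ge72n$. With probability at least $1-2^{1-n}$, a random table has the following properties for all $S$, all $F,F'\in\mathcal F_S$, and all positions $p$ of depth $i<d$.*

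1. *If $|Marks(F,p)|\ge K$, then $F$ touches $p$.*
2. *If $Marks(F',p)\setminus Marks(F,p)$ has at least $K$ elements, then it contains a label $a$ such that $\chi_{i+1}(a)\ne *$ and $F'$ touches $p;(a,1-\chi_{i+1}(a))$.*
3. *The map $\chi_{i+1}$ takes each of the values $0$ and $1$ at least $2^w/4$ times.*

**Proof.** Fix $S,F,F',p$ and condition on $\chi_{i+2},\dots,\chi_d$. The sets in the first two statements are now fixed. A set of at least $K$ labels includes at least $K-2$ whose entries in $\chi_{i+1}$ are random.

If $Marks(F,p)$ contains a label that is free in layer $i+1$, then $F$ touches $p$. So the first statement fails with probability at most $(2/3)^{K-2}$.

For the second, choose for each $a$ in the set a bit $b_a$ such that $F'$ touches $p;(a,b_a)$. It suffices that $\chi_{i+1}(a)=1-b_a$ for one such $a$. This also fails with probability at most $(2/3)^{K-2}$.

Since $n\ge6$, we have $K-2\ge2(3S+2n+6)$, and so $(2/3)^{K-2}\le2^{-(3S+2n+6)}$. There are at most $2^{2S+4}$ pairs $F,F'$ and at most $2^n$ positions of depth less than $d$. The total failure probability for the first two statements is therefore at most
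$$\sum_{S\ge0}2\cdot2^{2S+4+n}\cdot2^{-(3S+2n+6)}=2^{-n}.$$

By Hoeffding's inequality, the third statement fails with probability at most $2d\,e^{-(2^w-14)/72}\le2^{-n}$. □

### 5.3 Counting the Steps

Fix a table with the properties of Lemma 4, and a core refutation $F_0,\dots,F_T$ within $\mathcal F_S$. Let $\rho=\lfloor2^w/(8K)\rfloor$ and assume $\rho\ge1$.

A position is *main* if all its rounds are caught. If $p$ is main of depth $i<d$ and $\chi_{i+1}(a)\ne *$, then $p;(a,\chi_{i+1}(a))$ is the *child* of $p$ with label $a$.

For a main position $p$ of depth $i\ge1$, let $\tilde p$ be $p$ with $u_i$ flipped. *Every free extension of $\tilde p$ satisfies $\Gamma$*: its caught rounds are $0,\dots,i-1$, and none of the rounds $1,\dots,i$ is free.

At time $t$, a main position $p$ is

- *closed* if $F_t$ touches $\tilde q$ for some nonempty initial part $q$ of $p$, possibly $p$ itself;
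- *open* otherwise; and
- *fresh* if it is open and $F_t$ does not touch $p$.

If $p$ is open at time $t$, then each child whose label is outside $Marks(F_t,p)$ is fresh at time $t$.

**Lemma 5** *Let $p$ be a main position of depth $i$, with $1\le i<d$, that is open at time $t-1$ and closed at time $t$. Then $|Marks(F_{t-1},p)|\ge2^w/4$, and $p$ is not fresh at time $t-1$.*

**Proof.** There is an initial part $q$ of $p$, of depth $h\ge1$, such that $F_t$ is false on a free extension $\alpha$ of $\tilde q$. The assignment $\alpha$ satisfies $\Gamma$. It also satisfies $F_{t-1}$, since $p$ was open. Hence step $t$ uses a variable $u_j$ and a function $L$ such that $\forall u_j\dots\forall u_d\,L$ is false on $\alpha$.

As $L$ is independent of $X_{j+1},\dots,X_d$, there are bits $b_j,\dots,b_d$ such that $L$ is false on every assignment that

- agrees with $\alpha$ on $X_1,u_1,\dots,u_{j-1},X_j$; and
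- has $u_k=b_k$ for all $k\ge j$.

Call these assignments *excluded*. Since $F_{t-1}\wedge\Gamma\models L$, an excluded assignment that satisfies $\Gamma$ falsifies $F_{t-1}$. Because $p$ was open, it follows that

> $(\dagger)$ for no nonempty initial part $r$ of $p$ does $\tilde r$ have an excluded free extension.

If $j>h$, replacing the values of $u_j,\dots,u_d$ in $\alpha$ by $b_j,\dots,b_d$ contradicts $(\dagger)$ for $r=q$. So $j\le h$, and $\alpha$ agrees with $p$ up to and including $X_j$.

Suppose that $b_k$ differs from the value of $u_k$ in $p$ for some $j\le k\le i$. Take the least such $k$, and let $r$ be the initial part of $p$ of depth $k$. Extending $\tilde r$ with free labels and the bits $b_{k+1},\dots,b_d$ again contradicts $(\dagger)$. Thus $b_j,\dots,b_i$ agree with $p$.

Now let $a$ be any label with $\chi_{i+1}(a)=1-b_{i+1}$, and let $r$ be the child of $p$ with label $a$. Then $\tilde r=p;(a,b_{i+1})$ has an excluded free extension. This extension satisfies $\Gamma$, so it falsifies $F_{t-1}$. Hence $a\in Marks(F_{t-1},p)$.

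By Lemma 4(3) there are at least $2^w/4\ge K$ such labels. By Lemma 4(1), $F_{t-1}$ touches $p$. □

**Lemma 6** *Let $p$ be a main position of depth at most $d-2$ that is open at time $t$. Suppose that $t'>t$ and*
$$|Marks(F_{t'},p)\setminus Marks(F_t,p)|\ge K.$$
*Then some child of $p$ is fresh at time $t$ and closed at time $t'$. Moreover, $t'>t+1$.*

**Proof.** Take the child whose label is given by Lemma 4(2). It is closed at time $t'$. It is fresh at time $t$, because $p$ is open and the label is outside $Marks(F_t,p)$. Its depth is less than $d$, so Lemma 5 rules out $t'=t+1$. □

**Lemma 7** *If a main position of depth $i$, with $1\le i\le d-1$, is fresh at time $t$ and closed at a later time $t'$, then $t'-t\ge\rho^{d-1-i}$. Moreover, $T\ge\rho^{d-1}$.*

**Proof.** We use downward induction on $i$. The case $i=d-1$ is immediate.

Let $p$ have depth $i\le d-2$. We may take $t'$ to be the first time after $t$ at which $p$ is closed, so that $p$ is open from $t$ to $t'-1$. Write $M(\tau)=|Marks(F_\tau,p)|$. Then

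- $M(t)<K$, by freshness and Lemma 4(1);
- $M$ grows by less than $K$ in each step of this interval, by Lemma 6; and
- $M(t'-1)\ge2^w/4\ge2\rho K$, by Lemma 5.

For $0\le g\le\rho$, let $t_g$ be the first time $\tau\ge t$ with $M(\tau)\ge2gK$. The three facts give $t=t_0<t_1<\dots<t_\rho<t'$ and $M(t_g)<(2g+1)K$. So for $g<\rho$, more than $K$ labels are marked at time $t_{g+1}$ and not at time $t_g$.

By Lemma 6, some child of $p$ is fresh at time $t_g$ and closed at time $t_{g+1}$. By the induction hypothesis, $t_{g+1}-t_g\ge\rho^{d-2-i}$. Summing over $g$ proves the first claim.

For the second, apply the same argument to the empty position on the interval from $0$ to $T$. This position is always open. It has no marks at time $0$, since $F_0=\text{True}$, and all $2^w$ marks at time $T$, since $F_T=\text{False}$. We obtain $\rho$ consecutive intervals, each of length at least $\rho^{d-2}$. □

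**Theorem 3** *Fix a representation and $w,d\ge2$, and let $\chi$ be a random table. With probability at least $1-2^{1-n}$, for all $S$ simultaneously, every general deduction for $\varphi_\chi$ or $\psi_\chi$ that uses $S$ bits has length at least*
$$\left\lfloor\frac{2^w}{72(S+n)}\right\rfloor^{d-1}.$$

**Proof.** There is nothing to prove when the floor is zero. Otherwise $2^w\ge72n$ and $\rho\ge1$, and the claim follows from Lemmas 3, 4 and 7. □

### 5.4 Consequences

**Corollary 1** *Fix a representation and constants $c\ge1$ and $0<\varepsilon<1/2$. There are infinite families of false and of true QBFs in CNF, with $v$ variables and size $N=v^{O(1)}$, such that*

1. *Q-DLL-LN has polynomial-time runs when it stores every resolvent;*
2. *every general deduction using $v^c$ bits has length at least $2^{(1-\varepsilon)v}$; and*
3. *every general deduction using $N^{1-\varepsilon}$ bits for the true formulas, or $N^{1/2-\varepsilon}$ bits for the false ones, has length $2^{\Omega(v)}$.*

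**Proof.** Let $k=2(c+1)/\varepsilon$ and $w=\lceil k\log_2d\rceil$, with $d$ large. Take a table satisfying Theorem 3. Then $v=(1+o(1))wd=2^{(1/k+o(1))w}$ and $N=v^{O(1)}$. The first statement follows from Theorem 1.

For $S\le v^c$, the logarithm of the bound in Theorem 3 is at least $(1-c/k-o(1))v$. This gives the second statement.

Finally, $N\le2^{(1+1/k+o(1))w}$ for $\psi_\chi$ and $N\le2^{(2+1/k+o(1))w}$ for $\varphi_\chi$. Since $1/k\le\varepsilon/4$, the memory bounds in the third statement imply $S+n\le2^{(1-\varepsilon/2)w}$. Theorem 3 applies again. □

In particular, the second statement applies to *Q-DLL-LN* under any policy that stores a fixed polynomial in $v$ of constraints, such as size learning of fixed order. It also applies to all the calculi listed in Section 2.2.

One family can serve all computable representations. Let a string denote the function computed by the program it encodes, given $w$ and $d$, and let it denote True if the program computes no such function. Every computable representation translates into this one with a constant number of extra bits.

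**Corollary 2** *Fix a representation and $0<\gamma<1$. Let $d\to\infty$, $w/\log d\to\infty$, and $S=\lfloor2^{\gamma w}\rfloor$. With $S$ bits, lists of goods or nogoods give deductions for $\varphi_\chi$ and $\psi_\chi$ of length at most $2^{(1-\gamma+o(1))n}$. For a random table, with probability tending to $1$, every general deduction using $S$ bits has length at least $2^{(1-\gamma-o(1))n}$.*

**Proof.** Here $n=2^{o(w)}$ and $d4^w=2^{o(n)}$. Apply Theorem 2 with $m=\Theta(S/n^2)$, and Theorem 3. □

The memory in Corollary 1 can be any fixed polynomial in the number of variables, but it is smaller than the formula. Extending the result to all polynomials in the formula size would prove a circuit lower bound.

**Proposition 1** *If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, then every QBF with $v$ variables and size $N$ has a general deduction of length at most $v+1$ that uses $N^{O(1)}$ bits in the representation by circuits.*

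**Proof.** Start from the matrix, and quantify its variables one at a time from right to left as the prefix prescribes. Each passage is a single step of a general refutation, and also of a general proof. The last function is the value of the QBF. All these functions are computable in polynomial space from the QBF and an assignment, so under the hypothesis they have circuits of size $N^{O(1)}$. □

## 6. Conclusions and Related Work

We have given QBFs on which learning reduces nearly exhaustive search to polynomial time, and on which no representation fixed independently of the matrix retains this gain with much less memory. The lower bound covers calculi whose quantifier rule is reduction. It makes no claim about long-distance resolution, dependency schemes or universal expansion. The formulas are obtained by sampling, and we do not give a deterministic construction.

Term resolution, model generation and *Q-DLL-LN* are taken from Giunchiglia et al. (2006), whose discussion of space bounded learning prompted our question. Model generation is usually regarded as a weakness (Janota, 2017). Here it lets $\psi_\chi$ express the $O(d4^w)$ initial terms with only $O(d2^w)$ clauses, which is why the bound reaches nearly linear memory on true formulas.

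In propositional logic, Ben-Sasson and Nordström (2011) proved exponential trade-offs for resolution and $k$-DNF resolution with sublinear space, also allowing semantic inferences. Beame, Beck and Impagliazzo (2016) and Beck, Nordström and Tang (2013) proved superpolynomial trade-offs with space larger than the formula, a range that we do not reach. Berkholz and Nordström (2016) proved space–width trade-offs in which, as here, the space is measured against the number of variables. These results all concern particular kinds of lines. Our division of time into intervals follows the method used for pebbling by Lengauer and Tarjan (1982) and for resolution by Beame et al. The union bound over short descriptions is the classical counting argument for circuit complexity. Recently, de Rezende, Engström, Ghannane and Risse (2026) obtained superpolynomial bounds for tree-like propositional semantic systems with bounded line size.

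For QBFs, clause space was studied by Beyersdorff, Chew, Mahajan and Shukla (2016). Making propositional reasoning free, in order to isolate the effect of quantifiers, goes back to Chen (2017) and to Beyersdorff, Hinde and Pich (2020). The closest lower bound we know is that of Beyersdorff and Hinde (2019). It applies to arbitrary lines, including those of Extended Frege, provided that the deduction is tree-like and reduction substitutes constants. Theorem 3 permits reuse of lines and substitution of arbitrary functions, and determines how the length falls as the memory grows.
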